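# Approximating Spatial Scan Statistics with Center Disks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to search for a spatial anomaly is to grow a disk around each data point and report the one with the largest Kulldorff score. These *center disks* form a small part of the family of all disks, and the sampling theory for all disks does not apply to them. We ask what they can miss.

We show that for every planar data set, the best center disk scores at least a constant fraction of every Gaussian window holding at most half of the population, whatever its center and bandwidth. Against a region of any shape with perimeter $L$, blurred at width $w$, it loses a factor $O(L/w)$, which is tight. Against the unblurred disks around any point of the plane, it loses a polylogarithmic factor outside a small set of radii. We also show that $O(1/\varepsilon)$ random centers suffice for Gaussian and blurred windows, up to an additive term $\varepsilon$. None of this needs an assumption on where the points lie. It does need the plane: the constant-factor bound is false in three dimensions.

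## 1. INTRODUCTION

Spatial scan statistics [11] detect regions where a measured quantity, such as disease or crime, departs from a baseline population. The analyst fixes a family of regions, scores each one, and tests whether the largest score is significant. The choice of family determines both the cost of the test and the anomalies it can notice.

**Center Disks.** A planar set $X$ has $O(|X|^3)$ subsets defined by the family $\mathcal D_3$ of all disks. It has at most $|X|^2$ defined by the family $\mathcal D_2$ of disks centered at points of $X$, which is the default in SaTScan [12].

Matheny, Singh, Zhang, Wang, and Phillips [15] gave sample-then-scan algorithms for both families. Their analysis does not cover their two algorithms for $\mathcal D_2$, center and cNet. Yet in their experiments these two reached the target accuracy fastest. Later work sped up the approximation of $\mathcal D_3$ [13, 14], while describing data-centered disks as a heuristic [14].

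This suggests a question. *If some region is anomalous, must some center disk be comparably anomalous?* One cannot simply move the center to a nearby data point. There may be none, and a small move can bring in a dense neighborhood that cancels the signal.

**Distances from Data Points.** Related questions arise in two-sample testing. Hall and Tajvidi [5] compare distances from the sample points. Heller and Heller [8] show that distances from Lebesgue-almost every center distinguish two distributions. Pan *et al.* [16] show that their ball divergence, which uses balls centered in the supports, vanishes only for equal distributions. These results show that a difference is visible, but do not say how much of its score survives.

The best quantitative bound we know follows from the kernel distance [4]. For a Gaussian window $G$ it gives
$$\phi(G)=O\big(\sqrt{\Phi_2}/b(G)\big),$$
where $\phi$ is the score, $\Phi_2$ is its maximum over $\mathcal D_2$, and $b(G)$ is the fraction of the population in $G$ (see Section 2.2). Both the square root and the denominator are costly, since significant anomalies in large data can have tiny scores and populations.

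### 1.1 Our Approach and Results

We remove both losses. The following upper bounds hold for every planar data set and for windows holding at most half of the baseline.

- **(R1)** Every Gaussian window has score $O(\Phi_2)$ (Theorem 5.1).
- **(R2)** Every region of perimeter $L$, blurred at width $w\le L$, has score $O((L/w)\Phi_2)$ (Theorem 5.1). This is tight even for disks.
- **(R3)** An unblurred region has score $O(K\Phi_2\ln^2(e+1/\Phi_2))$, where $K$ measures how much its population crowds its boundary (Theorem 5.2). Neither factor can be dropped. Around any center, few radii have large $K$ (Corollary 5.1).
- **(R4)** For windows of bounded relative risk, (R1) and (R2) hold with $\Phi_2$ replaced by $\varepsilon$ plus the score of the disk that cNet finds from $O(1/\varepsilon)$ random centers (Theorem 5.3). This net size is optimal.

In $\mathbb R^3$, (R1) fails for every constant (Proposition 4.4).

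The main proof considers the largest normalized response $\Psi$ of the data to a smooth bump. If all center disks respond much less, then a smoothed copy of the discrepancy nearly vanishes at every data point. Locally, either that function is flat, or the data lie along a curve and occupy few cells of a fine grid. Both cases force a kernel energy to be small, and this energy in turn bounds $\Psi$.

## 2. PRELIMINARIES

### 2.1 Statistics and Windows

**Scan Statistics.** A data set is a finite $X\subset\mathbb R^2$ with baseline weights $b(x)>0$ and measured weights $m(x)\ge0$, each summing to 1. Put $\sigma=m-b$ and $\mu=m+b$. For a function $f$, write $m(f)=\sum_x m(x)f(x)$, and likewise for $b,\sigma,\mu$. Sets are identified with their indicators.

A *window* is a function $f:\mathbb R^2\to[0,1]$. Its *relative risk* is $m(f)/b(f)$, and its two-sided Kulldorff score is
$$\phi(f)=m(f)\ln\frac{m(f)}{b(f)}+(1-m(f))\ln\frac{1-m(f)}{1-b(f)}.$$
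Let $D(z,R)$ be the closed disk with center $z$ and radius $R$. Define
$$\mathcal D_2=\{D(x,R):x\in X,\ R\ge0\},\qquad \Phi_2=\max_{D\in\mathcal D_2}\phi(D).$$
If $\Phi_2=0$ then $m=b$ and every score vanishes, so we assume $\Phi_2>0$. All hidden constants are absolute.

**Gaussian and Blurred Windows.** A *Gaussian window* is $G_{z,w}(x)=e^{-|x-z|^2/w^2}$. Han *et al.* [6] proposed scanning these windows. They use a likelihood ratio different from $\phi$, which we do not study.

A *region* is a bounded open set $A$ whose boundary is a closed curve of length $L$. Its *blur* at width $w\le L$ is
$$A_w=\frac1{\pi w^2}\int_A G_{z,w}\,dz.$$
Thus $A_w(x)$ is the probability that $x$ lies in $A$ after a Gaussian location error of scale $w$.

**Crowding.** The *depth* of $x\in A$ is its distance to the boundary. The *crowding* $K(A)$ is the least $K\ge1$ such that
$$\mu(\{x\in A:\operatorname{depth}(x)\le t\})\le K\,\frac tL\,\mu(A)\qquad\text{for all }t>0.$$

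### 2.2 Simpler Scores and Random Sampling

For $f\ge0$ define
$$H(f)=\big(\sqrt{m(f)}-\sqrt{b(f)}\big)^2,\qquad I(f)=m(f)\ln\frac{m(f)}{b(f)}-\sigma(f),$$
and let $H_2=\max_{D\in\mathcal D_2}H(D)$. All scores are 0 when $\mu(f)=0$. For a window, $\phi(f)=I(f)+I(1-f)$.

**LEMMA 2.1.** *With the argument $f$ omitted:*

- *(a) $H$ and $I$ are sublinear: the score of a nonnegative combination or integral of functions is at most the same combination of their scores.*
- *(b) $\sigma^2/(2\mu)\le H\le\sigma^2/\mu$.*
- *(c) $H\le I=O(H\ln(e+m/b))$.*
- *(d) For a window, $I\le\phi\le\sigma^2/(b(1-b))$. If $b\le1/2$, then $\phi\le7I$.*

**PROOF.** Both scores are convex, positively homogeneous functions of the pair $(m,b)$, which gives (a). Part (b) follows from $H=\sigma^2/(\sqrt m+\sqrt b)^2$.

Applying $\ln y\le y-1$ at $y=\sqrt{b/m}$ and at $y=m/b$ gives $H\le I\le\sigma^2/b$. If $m\le4b$, the last quantity is at most $9H$. Otherwise $I\le m\ln(m/b)\le4H\ln(m/b)$. This proves (c).

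Adding the bounds for $f$ and $1-f$ gives the first part of (d). If $b\le1/2$, then $I(1-f)\le2\sigma^2\le4\mu H\le6I$. $\square$

**The Square-Root Bound.** The Gaussian kernel is positive definite, and $G_{x,w}$ is an average of disks centered at $x$. By Cauchy–Schwarz,
$$\sigma(G_{z,w})^2\le\sum_{x\in X}\sigma(x)\sigma(G_{x,w})\le2\max_{D\in\mathcal D_2}|\sigma(D)|=O(\sqrt{\Phi_2}).$$
With (d), this is the bound quoted in the introduction.

**Sensitive Samples.** Let $\hat m$ be the empirical distribution of $O(\frac1\varepsilon\log\frac1{\varepsilon\delta})$ independent draws from $m$. With probability at least $1-\delta$, every disk satisfies $|\hat m(D)-m(D)|\le\frac12(\sqrt{\varepsilon m(D)}+\varepsilon)$ [7]. This implies
$$\big|\sqrt{\hat m(D)}-\sqrt{m(D)}\big|\le\sqrt\varepsilon. \tag{1}$$

## 3. SCANNING SAMPLED CENTERS

Algorithm 3.1 is cNet [15], except that it ranks disks by $H$. By (1), this score is stable even on very small disks, so no minimum range size is imposed.

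**Algorithm 3.1** cNet, ranked by $H$

```
N = n independent draws from m, and n from b
m', b' = empirical distributions of s draws from m and s from b
for x in N do
  sort the 2s sampled points by distance from x
  grow a disk D around x, maintaining m'(D) and b'(D)
return the disk seen that maximizes (sqrt m'(D) - sqrt b'(D))^2
```

**Runtime.** After sampling, the algorithm takes $O(ns\log s)$ time. We will use $n=O(\frac1\varepsilon\log\frac1\delta)$ and $s=O(\frac1\varepsilon\log\frac1{\varepsilon\delta})$. For constant $\delta$ the time is $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$.

## 4. HARD INSTANCES

We first give four data sets that limit what any guarantee can say.

**A Finely Tuned Boundary.** In the worst case, center disks lose a factor $\Omega(|X|)$ against all disks.

**PROPOSITION 4.1.** *For all large $k$ there is a data set of $2k$ points with $\Phi_2=O(1/k)$ and the following properties. The open unit disk $A$ has $K(A)=O(k)$. Both $A$ and $A_{1/k}$ have score $\Omega(1)$ and baseline at most $1/2$.*

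**PROOF.** Let $w=1/k$. For $i=1,\dots,k$, place a pair of points at polar coordinates $(1\pm w,\ i/k)$. Let $b$ be uniform, and let $m$ be uniform on the inner points. Then $b(A)=1/2$, $\phi(A)=\ln2$, and $K(A)=2\pi k$.

Let $\xi$ have density $e^{-\xi^2}/\sqrt\pi$. Comparing $A$ with a tangent halfplane shows that $A_w\le\Pr[\xi<1]$ at inner points and $A_w\le\Pr[\xi<-1]$ at outer points. Both bounds are attained in the limit $k\to\infty$. So $b(A_w)\le1/2$ and $\sigma(A_w)=\Omega(1)$.

Two data points whose angles differ by $\alpha\le1$ are at distance within $2w$ of $2\sin(\alpha/2)$. Hence a center disk separates $O(1)$ pairs and has $|\sigma|=O(1/k)$. Unless it contains all of $X$, it has $b(1-b)=\Omega(1/k)$. Lemma 2.1(d) gives $\Phi_2=O(1/k)$. $\square$

**Signal at Many Scales.** Even without crowding, a squared logarithm can be lost.

**PROPOSITION 4.2.** *For all large $k$ there is a data set with $\Phi_2=\Theta(k^{-2})$ and a rectangle $A$ with $K(A)=O(1)$, $b(A)=1/4$, and $\phi(A)=\Omega(k^{-2}\ln^2k)$.*

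**PROOF.** Give each point $(x,y)\in(\mathbb Z+\frac12)^2\cap[-k,k]^2$ the weights $b=1/(8k^2)$ and $m=(1+\frac1{2x})b$. Add the point $(0,10k)$ with $m=b=1/2$. The rectangle $A=(0,k)\times(-k,k)$ has bounded crowding and $\sigma(A)=\Omega(\ln k/k)$. A single point with $x=-1/2$ shows that $\Phi_2\ge1/(8k^2)$.

Disks centered at the far point have $\sigma=0$ by symmetry, as do disks containing the whole grid. So consider $D$ centered in the grid, with radius $R\in[1/2,3k]$. Let $n_x$ count its points in column $x$.

Comparing chord lengths gives $|n_x-n_{-x}|=O(\sqrt{Rx})$ for $x>0$. This difference is nonzero for only $O(R)$ values of $x$. Therefore
$$|\sigma(D)|\le\frac1{16k^2}\sum_{x>0}\frac{|n_x-n_{-x}|}{x}=O(R/k^2).$$
Since $\Omega(R^2/k^2)\le b(D)\le1/2$, we get $\phi(D)=O(k^{-2})$. $\square$

**A Mirror.** Disks centered on a line cannot see a signal that is odd about that line. This is the basic obstruction for the circular Radon transform [1], and it determines the net size.

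**PROPOSITION 4.3.** *For $\varepsilon\le1/2$ there is a data set in which a Gaussian window of relative risk at most 2 has $H=\Omega(\varepsilon)$, yet with probability at least $e^{-4n\varepsilon}$ all disks centered in $N$ have score 0.*

**PROOF.** Give the points $(0,1)$, $(0,-1)$, and $(0,0)$ the weights $(m,b)=(\varepsilon,\varepsilon/2)$, $(0,\varepsilon/2)$, and $(1-\varepsilon,1-\varepsilon)$. Take a narrow window at $(0,1)$. The net contains only the origin with probability $(1-\varepsilon)^{2n}\ge e^{-4n\varepsilon}$. $\square$

**Three Dimensions.** The last example is a corrugated sheet that looks almost symmetric from each of its own points at every scale. The use of lacunary oscillations to make adjacent averages agree comes from the theory of Zygmund functions and smooth measures; compare Kahane [10].

**PROPOSITION 4.4.** *For every $C$ there is a data set in $\mathbb R^3$ and a Gaussian window $G$ with $b(G)\le1/2$ such that $\phi(G)>C\phi(B)$ for every ball $B$ centered at a data point.*

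**PROOF.** Let $k$ be large and odd, and put $\beta=(\ln k)/k$. Let $\chi(x)=\sin^2\pi x$ on $[0,1]$ and $\chi=0$ elsewhere. Define
$$V(x)=\frac1k\sum_{j=2}^{k^2+1}\cos(2\pi k^jx),\qquad g=\tfrac12\chi\sin V,\qquad F(x)=\int_0^xg.$$
The function $V$ has period $k^{-2}$ and changes sign under a shift by half of that period. So $\sin V$ has mean zero, and integration by parts gives $|F|=O(k^{-2})$.

The mean of $V^2$ is $1/2$. The mean of $V^4$ is at most $3/4$, since four signed powers of $k$ can cancel only in pairs. From $\sin^2v\ge v^2-v^4/3$, the mean of $\sin^2V$ is at least $1/4$. Hence $\int g^2=\Omega(1)$.

We begin with continuous weights on the sheet $\{(x,y,F(x)):x,y\in[0,1]\}$. Let $\alpha=1/\max|g'|$. Give $b$ density $\frac12$ and $m$ density $\frac12(1+\alpha g'(x))$ with respect to $dx\,dy$. Each has total mass $1/2$. The remaining mass is placed at the end.

*Adjacent averages agree.* For every $a$ and $R>0$ there are $p,q\in[-\frac12,\frac12]$ such that, for all $|h|\le R$,
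$$\int_a^{a+h}g=ph+O(R/k),\qquad p\int_a^{a+h}g^2=pqh+O(R/k). \tag{2}$$
If $R\ge1/k$, take $p=q=0$. Otherwise, freeze $\chi$ and the terms of $V$ with $k^jR\le1$ at their values at $a$. Delete the term, if any, with $1<k^jR\le k$. This changes $g$ by $O(1/k)$ on $[a-R,a+R]$, and the new function has a period less than $R/k$. Let $p$ be its mean and $q$ the mean of its square.

*Balls see little.* Fix $a\in[0,1]$. For $x=a\pm h$, let $\bar g=(F(x)-F(a))/(x-a)$. The distance from $(a,F(a))$ to $(x,F(x))$ is $r=h\sqrt{1+\bar g^2}$. On either side of $a$,
$$\frac{dr}{dh}=\frac{1+\bar g\,g(x)}{\sqrt{1+\bar g^2}}>0.$$
So each distance $r$ is attained at exactly one point $x_\pm(r)$ on each side.

By (2), $|\bar g-p|=O(\min\{1,R/(kh)\})$ for $h\le R$. In particular $h_\pm=|x_\pm(R)-a|$ equals $R/\sqrt{1+p^2}+O(R/k)$. Replacing $\bar g$ by $p$ in the next integral costs $O(\beta R)$, so (2) gives
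$$\int_0^Rg(x_\pm(r))\,dr=\int_0^{h_\pm}\frac{g+\bar g g^2}{\sqrt{1+\bar g^2}}\,dh=\frac{p+pq}{1+p^2}R+O(\beta R).$$
Thus $E(r)=g(x_+(r))-g(x_-(r))$ satisfies $|E|\le1$ and $\int_0^RE=O(\beta R)$ for every $R$.

Let $B$ have center $(a,y_0,F(a))$ on the sheet and radius $R\le2$. Slicing at $y=y_0+u$ gives
$$\sigma(B)=\frac\alpha2\int E\big(\sqrt{R^2-u^2}\big)\,du,$$
where $u$ ranges over a subinterval of $[-R,R]$. The part with $|u|\le\sqrt\beta R$ contributes $O(\sqrt\beta R)$ to the integral. On each remaining part, substitute $r=\sqrt{R^2-u^2}$. The Jacobian is monotone and at most $\beta^{-1/2}$, so the second mean value theorem again gives $O(\sqrt\beta R)$. Since $b(B)=\Omega(R^2)$,
$$\sigma(B)^2/b(B)=O(\alpha^2\beta). \tag{3}$$
Larger balls contain the whole sheet and have $\sigma=0$.

*A Gaussian sees more.* Let $G_\pm$ have bandwidth 1 and centers $(0,0,\pm1)$. Both are below $1/2$ on the sheet. Their difference is $e^{-y^2}U(x,z)$, where $U=2e^{-1-x^2-z^2}\sinh2z$. On the sheet, $U_x=O(k^{-2})$ and $U_z=\Omega(1)$. Hence
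$$-\int g'(x)\,U(x,F(x))\,dx=\int(gU_x+g^2U_z)\,dx=\Omega(1).$$
So one of the two windows has $|\sigma(G)|=\Omega(\alpha)$.

*A finite data set.* Cut $[0,1]^2$ into $T^2$ equal squares, and move the weight of each to the point of the sheet above its center. A line parallel to the $y$-axis meets the $O(1/T)$-neighborhood of a sphere of radius at most 2 in length $O(T^{-1/2})$. So the weights of the balls above change by $O(T^{-1/2})$, uniformly.

These balls still satisfy $|\sigma(B)|\le b(B)\le1/2$. Those with $b(B)\le\alpha^2\beta$ therefore have $\phi(B)\le2\alpha^2\beta$. For large $T$, the others have $\phi(B)=O(\alpha^2\beta)$ by (3).

Finally, put weights $m=b=1/2$ on one point of the $y$-axis. Take it so far away that any ball around it splits at most one row $y=\text{const}$. Each full row has $\sigma=0$. Such a ball has $|\sigma(B)|\le\min\{1/T,\,1-b(B)\}$ and $b(B)\ge1/2$, so $\phi(B)\le2/T$.

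For large $T$, every data-centered ball now has score $O(\alpha^2\beta)$, while $\phi(G)=\Omega(\alpha^2)$. Let $k\to\infty$. $\square$

## 5. WHY CENTER DISKS WORK

The analysis has three parts. We show that center disks control every smooth bump, wherever it is placed. We then assemble windows from bumps. Last, we account for sampling the centers and the counts.

Section 5.1, and the bounds on $H$ in Lemma 5.5 and Theorem 5.1, do not use that the weights sum to 1. We need this in Section 5.3.

### 5.1 Center Disks Control Smooth Bumps

A $C^2$ function $g$ has *height $a$ at scale $t$* if $|\partial^\alpha g|\le at^{-|\alpha|}$ for all multi-indices with $|\alpha|\le2$. A *bump on $D(z,t)$* has height 1 at scale $t$ and vanishes outside $D(z,t)$. Let $\Psi$ be the least number such that
$$|\sigma(f)|\le\Psi\sqrt{\mu(D(z,2t))}$$
for all $z$, all $t$, and all bumps $f$ on $D(z,t)$. It is finite, since $\Psi\le\sqrt{\mu(X)}$. Our goal is $\Psi^2=O(H_2)$.

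Fix a smooth $\varphi:\mathbb R^2\to[0,1]$ that equals 1 on $D(0,3/4)$ and vanishes outside $D(0,1)$. For $z\in t\mathbb Z^2$, divide $\varphi((x-z)/t)^4$ by the sum of these functions over the grid, and call the result $\theta_z$. Then $\sum_z\theta_z=1$, and both $\theta_z$ and $\theta_z^{1/4}$ are $O(1)$ times a bump on $D(z,t)$.

Suppose $g$ has height $a$ at scale $t$ on $D(z,t)$ for each $z$ in a finite set $Z\subset t\mathbb Z^2$. The disks $D(z,2t)$ have bounded overlap, so Cauchy–Schwarz gives
$$\sum_{z\in Z}|\sigma(g\theta_z)|=O\Big(a\Psi\sqrt{|Z|\cdot\mu\big(\textstyle\bigcup_{z\in Z}D(z,2t)\big)}\Big). \tag{4}$$

Both $\Psi$ and $H_2$ are invariant under translating and rescaling the data. So we work near the unit disk, and put
$$P=\Psi\sqrt{\mu(D(0,2))},\qquad \langle J\rangle=\sum_{x,y\in X}J(x,y)\sigma(x)\sigma(y).$$

**LEMMA 5.1.** *Let $t\le1/100$.*

- *(i) If $g$ has height $a$ at scale $t$ and vanishes outside $D(0,1.6)$, then $|\sigma(g)|=O(aP/t)$.*
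- *(ii) Let $J(x,y)$ be smooth, and zero unless $|x|\le1.6$ and $|x-y|\le4t$. If its partial derivatives of each order $j\le4$ are bounded by $at^{-j}$, then $|\langle J\rangle|=O(aP^2)$.*

**PROOF.** Part (i) is (4) with $|Z|=O(t^{-2})$.

For (ii), let $g(x)=\sigma(J(x,\cdot))$, so that $\langle J\rangle=\sum_z\sigma(g\theta_z)$. For $x\in D(z,t)$ and $|\alpha|\le2$, the function $\partial_x^\alpha J(x,\cdot)$ is $O(at^{-|\alpha|})$ times a bump on $D(z,5t)$. So on $D(z,t)$, the function $g$ has height $O(a\Psi\sqrt{\mu(D(z,10t))})$ at scale $t$. Therefore
$$|\sigma(g\theta_z)|=O\big(a\Psi^2\mu(D(z,10t))\big).$$
Only $|z|\le1.6+t$ matters. The corresponding disks lie in $D(0,2)$ and have bounded overlap. $\square$

The next lemma is where the dimension matters. It is related in spirit to the truncation estimates of Bourdaud and Meyer [2]. The trivial bound $\eta\,\mu(D(0,2))$ would not do, since $P$ may be far smaller than $\mu(D(0,2))$.

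**LEMMA 5.2.** *Let $u$ have height 1 at scale 1 and vanish outside $D(0,1.6)$. If $|u|\le\eta$ on $X$, where $0<\eta\le10^{-4}$, then $|\sigma(u)|=O(\eta^{1/6}P)$.*

**PROOF.** Let $\gamma=\eta^{1/6}$ and $t=\gamma^3$, so $\eta=t^2$. For each $z\in t\mathbb Z^2$, choose a data point $x_z\in D(z,t)\cap D(0,1.6)$. If there is none, then $\sigma(u\theta_z)=0$ and we discard $z$.

Let $g_z=\max_i|\partial_iu(x_z)|$. By Taylor's theorem, $u$ has height $O(t(g_z+t))$ at scale $t$ on $D(z,t)$. Call $z$ *flat* if $g_z\le\gamma$, and *steep* otherwise.

There are $O(t^{-2})$ flat points. By (4) they contribute $O(t\gamma\cdot t^{-1}P)=O(\gamma P)$.

To count steep points, cover $D(0,1.6)$ by $O(\gamma^{-2})$ axis-parallel tiles of side $\gamma/4$. Consider a tile containing $x_z$ for a steep $z$, say with $g_z=|\partial_2u(x_z)|$. Throughout the tile, $|\partial_2u|\ge g_z/2$ and $|\partial_1u|\le3g_z/2$. Any two data points $x,x'$ in the tile therefore satisfy
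$$|x_2-x_2'|\le3|x_1-x_1'|+4\eta/\gamma\le3|x_1-x_1'|+4t.$$
So the data in this tile meet only $O(\gamma/t)$ grid disks, and there are $O(1/(\gamma t))$ steep points in total. By (4) they contribute $O(t\cdot(\gamma t)^{-1/2}P)=O(\gamma P)$. $\square$

**LEMMA 5.3.** $\Psi^2=O(H_2)$.

**PROOF.** Let $r\le1/100$ be a constant to be chosen, and put $\eta=r^{84}$. The hidden constants in this proof do not depend on $r$. If $\sqrt{2H_2}>\eta\Psi$ we are done. Otherwise, Lemma 2.1(b) gives
$$|\sigma(D)|\le\eta P\qquad\text{for every }D\in\mathcal D_2\text{ inside }D(0,2). \tag{5}$$
We will deduce that $|\sigma(f)|=O(rP)$ for every bump $f$ on $D(0,1)$. By invariance, the same then holds on every disk. For a small enough $r$ this gives $\Psi\le\Psi/2$, so $\Psi=0$.

*A local energy.* Fix a smooth radial probability density $\kappa$ supported in $D(0,1)$. Let $\kappa_t=t^{-2}\kappa(\cdot/t)$ and $\Gamma_t=\kappa_t*\kappa_t$. For $t\in\{r,r^3\}$ and a fixed smooth cutoff $\chi$ supported in $D(0,1.5)$, define
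$$u(x)=\sigma(\Gamma_t(x-\cdot)),\qquad v=\kappa_t*(\chi\sigma),\qquad J(x,y)=(\chi(x)-\chi(y))^2\,\Gamma_t(x-y).$$
Expanding the square gives a form of the IMS localization identity [3]:
$$\|v\|_2^2=\sum_{x,y\in X}\chi(x)\chi(y)\Gamma_t(x-y)\sigma(x)\sigma(y)=\sigma(\chi^2u)-\tfrac12\langle J\rangle.$$

For $|\alpha|\le2$, the function $\partial^\alpha\Gamma_t(x-\cdot)$ is $O(t^{-4})$ times a bump on $D(x,2t)$. So $\chi^2u$ has height $O(t^{-4}P)$ at scale 1.

Also, $\Gamma_t(x-\cdot)$ is a signed mixture of the disks $D(x,R)$ with $R\le2t$, of total absolute weight $O(t^{-2})$. When $x\in X$ these are center disks, so (5) gives $|\chi^2u|=O(t^{-2}\eta P)$ on $X$.

Lemma 5.2 now yields $|\sigma(\chi^2u)|=O(t^{-4}\eta^{1/6}P^2)=O(r^2P^2)$. Thus
$$\|v\|_2^2\le O(r^2P^2)+\tfrac12|\langle J\rangle|. \tag{6}$$
On the support of $\Gamma_t(x-y)$ we have $\chi(x)-\chi(y)=O(t)$. So the derivatives of $J$ of each order $j\le5$ are $O(t^{-j})$. We use (6) at two scales.

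*The fine scale.* Take $t=r^3$ and a cutoff equal to 1 on $D(0,1.4)$. Call the resulting function $v_1$. By (6) and Lemma 5.1(ii), $\|v_1\|_2^2=O(P^2)$.

*The coarse scale.* Take $t=r$ and a cutoff that equals 1 on $D(0,1.1)$ and is supported in $D(0,1.2)$. Call the resulting functions $v_2$ and $J$. Let $\tilde J$ be $J$ convolved with $\kappa_{r^3}$ in each variable.

The kernel $\tilde J$ vanishes unless both arguments lie in $D(0,1.4)$, where the first cutoff equals 1. Hence
$$\langle\tilde J\rangle=\iint J(x,y)v_1(x)v_1(y)\,dx\,dy.$$
Since $J$ is $O(1)$ and vanishes for $|x-y|>2r$, this is $O(r^2\|v_1\|_2^2)=O(r^2P^2)$.

The derivatives of $J-\tilde J$ of each order $j\le4$ are $O(r^3\cdot r^{-j-1})$. Lemma 5.1(ii) at scale $r$ gives $|\langle J-\tilde J\rangle|=O(r^2P^2)$. By (6), $\|v_2\|_2=O(rP)$.

*Returning to the bump.* Let $f$ be a bump on $D(0,1)$. Then
$$|\sigma(f*\kappa_r)|=\Big|\int fv_2\Big|\le\sqrt\pi\,\|v_2\|_2=O(rP).$$
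Since $\kappa$ is even, $f-f*\kappa_r$ has values $O(r^2)$, first derivatives $O(r)$, and second derivatives $O(1)$. That is height $O(r^2)$ at scale $r$. Lemma 5.1(i) gives $|\sigma(f-f*\kappa_r)|=O(rP)$, which completes the proof. $\square$

### 5.2 From Bumps to Windows

Two gaps remain. The score $I$ can be much larger than $H$ when the relative risk is large. Also, $\Psi$ normalizes by the mass of a doubled disk, which may far exceed the mass of the window. The next two lemmas close these gaps.

**LEMMA 5.4.** *Let $f\ge0$, and let $h$ be a nonnegative combination of center disks with total weight $W$. If $m(h)\ge m(f)/2$ and $b(h)\le Cb(f)$ for an absolute constant $C\ge1$, then $I(f)=O(H(f)+W\Phi_2)$.*

**PROOF.** If $m(f)\le(2eC)^2b(f)$, use Lemma 2.1(c). Otherwise,
$$W\Phi_2\ge I(h)\ge m(h)\ln\frac{m(h)}{e\,b(h)}\ge\frac{m(f)}2\ln\frac{m(f)}{2eC\,b(f)}\ge\frac{m(f)}4\ln\frac{m(f)}{b(f)}\ge\frac{I(f)}4.\qquad\square$$

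**LEMMA 5.5.** *For every bump $\psi$, we have $H(\psi^4)=O(H_2)$ and $I(\psi^4)=O(\Phi_2)$.*

**PROOF.** Rescale so that $\psi$ is a bump on $D(0,1)$, and put $f=\psi^4$. Fix a smooth $\zeta$ supported in $\{1/2\le|y|\le2\}$ with $\sum_{j\ge0}\zeta(2^jy)=1$ for $0<|y|\le1$. Then $f=\sum_jf_j$, where $f_j=\psi^4\zeta(2^j\psi)$ has height $O(2^{-4j})$ at scale $t_j=2^{-j}/20$.

The support of $f_j$ meets $O(4^j)$ grid disks of radius $t_j$. Since $\psi$ is $\sqrt2$-Lipschitz, $|\psi|\ge2^{-j-2}$ on their doubles. The union of the doubles therefore has mass $O(2^{4j}\mu(f))$. By (4),
$$|\sigma(f_j)|=O\big(2^{-4j}\,\Psi\,2^j\,2^{2j}\sqrt{\mu(f)}\big)=O\big(2^{-j}\Psi\sqrt{\mu(f)}\big).$$
Summing over $j$ and using Lemmas 2.1(b) and 5.3 gives $H(f)=O(H_2)$.

For $I$, consider each $j$ and each grid disk of radius $t_j$ containing a data point $x$ with $2^{-j-1}<|\psi(x)|\le2^{-j}$. Choose one such $x$, and add $D(x,2t_j)$ to $h$ with weight $2^{-4j}$. The total weight is $O(1)$, and $h\ge f$ on $X$. For each $j$ these disks have bounded overlap and lie where $|\psi|\ge2^{-j-2}$, so $h=O(f)$. Lemma 5.4 applies. $\square$

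For a region $A$ we use a Whitney partition of unity [17], built as follows. For each scale $t=2^{-j}L$ with $j\ge0$, let $Z_t$ be the points of $t\mathbb Z^2\cap A$ with depth in $[6t,20t]$. The $O(t)$-neighborhood of the boundary has area $O(Lt)$, so $|Z_t|=O(L/t)$.

A point of $A$ with depth in $[8t,16t)$ lies within $3t/4$ of $Z_t$. For $z\in Z_t$, the disk $D(z,3t)$ lies in $A$ at depths in $[3t,23t]$. So these disks have bounded overlap across all scales, and overlapping ones have comparable radii.

Dividing the functions $\varphi((x-z)/t)^4$ by their sum gives
$$1_A=\sum_t\sum_{z\in Z_t}\theta_{z,t}. \tag{7}$$
Both $\theta_{z,t}$ and its fourth root are $O(1)$ times a bump on $D(z,t)$. We can now prove the main result.

**THEOREM 5.1.** *Consider any planar data set. Let $f$ be a Gaussian window and $\lambda=1$, or let $f=A_w$ be a blurred region and $\lambda=L/w$. Then $H(f)=O(\lambda H_2)$. If $b(f)\le1/2$, then*
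$$\phi(f)=O(\lambda\,\Phi_2).$$

**PROOF.** By Lemma 2.1(a,d) and Lemma 5.5, it suffices to write $f$ as a nonnegative mixture of fourth powers of bumps with total weight $O(\lambda)$.

For a Gaussian, rescale to $G=e^{-|x|^2}$ and use the unit grid. Then $G\theta_z=(e^{-|x|^2/4}\theta_z^{1/4})^4$ is $O(e^{-|z|^2/2})$ times the fourth power of a bump. These weights have a bounded sum.

For $A_w$, split (7) at scale $w$. There are $O(L/w)$ terms with $t\ge w$, and blurring replaces each by an average of its translates. The other terms add up to a function bounded by 1 and supported on a set of area $O(Lw)$. Its blur is a mixture of Gaussian windows with total weight $O(Lw/w^2)=O(L/w)$. $\square$

**THEOREM 5.2.** *For any planar data set and any region $A$ with $b(A)\le1/2$,*
$$\phi(A)=O\big(K(A)\,\Phi_2\ln^2(e+1/\Phi_2)\big).$$

**PROOF.** Write $K=K(A)$. By Cauchy–Schwarz, as in (4), each scale of (7) contributes
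$$O\Big(\Psi\sqrt{(L/t)\cdot K(t/L)\mu(A)}\Big)=O\big(\sqrt{K\Phi_2\,\mu(A)}\big)$$
to $|\sigma(A)|$. Use this for the $O(\ln(e+1/\Phi_2))$ scales with $t\ge\Phi_2L$.

The other terms are supported at depth at most $21\Phi_2L$. Together they contribute at most
$$\mu(A)\min\{1,21K\Phi_2\}\le\mu(A)\sqrt{21K\Phi_2}.$$
Since $\mu(A)\le2$, Lemma 2.1(b) gives the claimed bound for $H(A)$.

If $m(A)\le b(A)$, Lemma 2.1(c,d) finishes the proof. Otherwise the points of depth at most $L/(4K)$ have measured weight at most $\mu(A)/4\le m(A)/2$. The remaining points are covered by the $O(K)$ Whitney disks $D(z,t)$ with $t\ge L/(84K)$.

Replace each such disk that contains a data point $x$ by $D(x,2t)\subset D(z,3t)$, and let $h$ be the sum of these center disks. Then $m(h)\ge m(A)/2$ and $b(h)=O(b(A))$. Apply Lemmas 5.4 and 2.1(d). $\square$

A data set cannot crowd many of the circles around one point. This gives a comparison between $\mathcal D_2$ and $\mathcal D_3$ with no assumption on the data.

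**COROLLARY 5.1.** *Fix any $z\in\mathbb R^2$, $\rho\in(0,1/2]$, and $\lambda\ge1$. Outside a set of radii of logarithmic measure $\int dR/R=O(\lambda^{-1}\ln\frac1\rho)$, every disk $D=D(z,R)$ with $\rho\le b(D)\le1/2$ satisfies*
$$\phi(D)=O\big(\lambda\,\Phi_2\ln^2(e+1/\Phi_2)\big).$$

**PROOF.** Open and closed disks contain the same data for all but finitely many radii. So it suffices to bound the set of radii $R$ whose open disk $A$ has $b(A)\ge\rho$ and $K(A)>4\pi\lambda$. Let
$$Q(y)=\ln\max\{\rho/2,\ \mu(\{x:|x-z|<e^y\})\}.$$
This function is nondecreasing, with total increase at most $\ln(4/\rho)$.

For such an $R$ there is a $t$ for which the points of depth at most $t$ hold a fraction $q>2\lambda t/R$ of $\mu(A)$. Then $t<R/2$, and the interval $[\ln(R-t),\ln R]$ has length at most $2t/R<q/\lambda$. Across this interval, $Q$ increases by at least $\min\{\ln2,q\}\ge q/2$.

So $\ln R$ lies in an interval on which $Q$ has average slope at least $\lambda/2$. By the Vitali covering lemma [17], such intervals cover a set of measure $O(\lambda^{-1}\ln(4/\rho))$. $\square$

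### 5.3 Combined Bounds under Sampling

A random net can miss the best center, so it need not approximate $\Phi_2$. Instead, we show that the centers better than all of those in the net have little weight, and can be deleted from the data.

**THEOREM 5.3.** *Let $\varepsilon,\delta\in(0,1/2]$. There are $n=O(\frac1\varepsilon\log\frac1\delta)$ and $s=O(\frac1\varepsilon\log\frac1{\varepsilon\delta})$ for which the following holds on every planar data set, with probability at least $1-\delta$. The disk $\hat D$ returned by Algorithm 3.1 satisfies*
$$H(f)=O\big(\lambda(\phi(\hat D)+\varepsilon)\big)$$
*simultaneously for all $f$ and $\lambda$ in Theorem 5.1. If $b(f)\le1/2$, the same bound holds for $\phi(f)$ with an extra factor $\ln(e+m(f)/b(f))$.*

**PROOF.** For $x\in X$ let $h(x)=\max_RH(D(x,R))$. Put $H_N=\max_{x\in N}h(x)$ and $Z=\{x\in X:h(x)>H_N\}$.

Sort $X$ by decreasing $h$, and let $Z_0$ be the shortest prefix with $\mu(Z_0)>\varepsilon$. The net misses $Z_0$ with probability
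$$(1-m(Z_0))^n(1-b(Z_0))^n\le e^{-n\varepsilon}\le\delta/3.$$
If it hits $Z_0$, then $Z$ is a shorter prefix, so $\mu(Z)\le\varepsilon$.

Delete $Z$ without renormalizing, and use primes for the scores of the remaining data. For any window $f$, each of $\sqrt{m(f)}$ and $\sqrt{b(f)}$ decreases by at most $\sqrt\varepsilon$. Hence
$$\big|\sqrt{H(f)}-\sqrt{H'(f)}\big|\le\sqrt\varepsilon.$$
Every remaining center has $h\le H_N$, so $H_2'\le2H_N+2\varepsilon$. Theorem 5.1, applied to the remaining data, gives
$$H(f)\le2H'(f)+2\varepsilon=O(\lambda(H_N+\varepsilon)).$$

With probability at least $1-2\delta/3$, bound (1) holds for both samples. The algorithm then estimates $\sqrt{H(D)}$ within $2\sqrt\varepsilon$ for every disk. So $\sqrt{H_N}\le\sqrt{H(\hat D)}+4\sqrt\varepsilon$. Both claims follow from Lemma 2.1(c,d). $\square$

**Significance.** Suppose $b$ is uniform on $X$ and $m$ is uniform on $M$ marked points. Under a random permutation of the marks, a fixed disk has score at least $\tau$ with probability at most $2e^{-M\tau}$, by Hoeffding's bound for sampling without replacement [9]. So the exact permutation $p$-value of $\Phi_2$ is at most $2|X|^2e^{-M\Phi_2}$.

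By Theorem 5.1, the center scan therefore rejects at level $p$ whenever some Gaussian window with $b(G)\le1/2$ has $M\phi(G)\ge C\ln(2|X|/p)$, for an absolute constant $C$. The square-root bound would require $\phi(G)$ to be of order at least $M^{-1/2}$.

## 6. CONCLUSIONS

Center disks can miss an anomaly whose boundary must be placed precisely. In the plane, they retain a constant fraction of the score of any anomaly that survives blurring at a constant fraction of its perimeter. A small random set of centers inherits this property, which gives cNet a guarantee independent of the layout of the data. The corresponding statement in three dimensions is false.

The results have two limitations. The constant from Lemma 5.3 is far too large for numerical use, and we do not know its true size. Also, the theorems concern detection by the two-sided score: they do not say that the reported disk overlaps the anomaly, or that a high-rate window is witnessed by a high-rate disk. Whether the one-sided version of Theorem 5.1 holds is open.
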